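# Cycle conditions for the local solvability of generalized equilibrium problems involving DC functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a generalized equilibrium problem with a DC term $\Psi=g-h$ has a local solution, or its Toland–Fenchel–Lagrange dual a weak solution. For finite continuous data on a compact convex subset of $\mathbb R^n$, we show that weak solutions exist for every $\Psi$ if and only if the bifunction has a potential, and we compute the worst stationarity residual otherwise. For a given polyhedral $h$ no potential is needed. Let $\ell$ be the length of a longest cycle in the adjacency graph of its affine pieces, with $\ell=2$ for a tree. A local solution exists whenever the diagonal subdifferential of the bifunction is strictly $\ell$-cyclically monotone. Among strictly monotone operators this condition is also necessary, for each non-affine $h$, if $h$ may be rescaled and placed on auxiliary variables. For strongly monotone affine variational inequalities, the critical half-angle of the numerical range, uniformly in the dimension, is $\pi/\ell$. For a sum of $m$ absolute values it is $\pi/2^m$, but it becomes $\pi/(2m)$ when there are no constraints and $g$ is quadratic.

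**Keywords** Equilibrium problems · DC functions · Local solutions · Cyclic monotonicity · Variational inequalities

**Mathematics Subject Classification** 90C33 · 90C26 · 47H05 · 49J40

## 1 Introduction

The object of this paper is the problem

$$(GEP)\quad\begin{cases}\text{Find }x\in K\text{ such that}\\ f(x,y)+\Psi(y)\ge\Psi(x)\ \text{ for all }y\in K.\end{cases}$$

Except in Theorem 5.3, $K$ is a nonempty compact convex subset of $X=\mathbb R^n$. We assume that:

(a) $f:K\times X\to\mathbb R$ is continuous and vanishes on the diagonal;

(b) each function $f_x:=f(x,\cdot)$ is convex;

(c) $\Psi=g-h$ with $g,h:X\to\mathbb R$ convex.

The model contains equilibrium problems in the sense of Blum and Oettli [4], mixed variational inequalities, and market models with concave costs [14]. Dinh, Strodiot and Nguyen [7] attached to it a dual problem $(DGEP)$ and proved that local solutions of $(GEP)$ are *weak solutions* of $(DGEP)$. Global solutions can be missing even when $n=1$ [7, Example 4.1]. The existence of local or weak solutions is not discussed in [7]. We therefore ask: which bifunctions can be combined with which concave terms $-h$ so that these solutions always exist?

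Weak solutions are the counterpart of directional stationary points of DC programs [16] and of quasi-Nash equilibria of games [17]. Such equilibria may fail to exist for nonsmooth nonconvex costs; see [6, 15]. The general existence results known to us are of two kinds. Fixed point arguments require regularity, such as differentiability of the concave part; see [15] and, for weakly convex costs, [20, Theorem 2.1]. Variational arguments require a potential or a related inequality [3, 5, 13]. Neither covers a nonsymmetric, strongly monotone linear operator together with $h=\|\cdot\|_1$. We obtain sharp existence results for problems of this type.

In Sect. 3 we prove that a potential is necessary as well as sufficient if all DC functions are admitted. Sect. 4 contains the main results. For polyhedral $h$, the relevant order of cyclic monotonicity is the length of a longest cycle in the graph of the pieces of $h$, which can be much smaller than the number of pieces. Theorem 4.1 gives sufficiency. Theorem 4.2 gives a converse for every non-affine polyhedral function and every strictly monotone operator, at the price of auxiliary variables and a scale factor. In Sect. 5 we classify the affine operators, monotone or not, that tolerate $k$ pieces. We also compute critical angles, and find an exponential gap between general problems and unconstrained ones with quadratic $g$.

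## 2 Preliminaries

We use the notation of [19]. The norm $\|\cdot\|$ is Euclidean, $\delta_K$ and $N_K$ are the indicator function and normal cone of $K$, and a *polyhedral function* is a maximum of finitely many affine functions. For $x\in K$ put

$$A(x):=\partial f_x(x),\qquad D(x;d):=\max_{a\in A(x)}\langle a,d\rangle=\inf_{t>0}\frac{f(x,x+td)}t .$$

The operator $A$ is the *diagonal subdifferential* of $f$. By (a), $D(\cdot\,;d)$ is upper semicontinuous, and $|D(x;d)|\le\Lambda\|d\|$ for a constant $\Lambda$. For a variational inequality, $f(x,y)=\langle F(x),y-x\rangle$ and $A=F$.

The problem $(DGEP)$ is built on the function

$$L(x,x^*,u^*,v^*)=h^*(x^*)-f_x^*(u^*)-g^*(v^*)-\delta_K^*(x^*-u^*-v^*).$$

**Definition 2.1** [7] A point $x\in K$ is a *local solution* if the inequality in $(GEP)$ holds for all $y\in K$ near $x$. It is a *weak solution* if for each $x^*\in\partial h(x)$ there are $u^*,v^*$ with $L(x,x^*,u^*,v^*)=\Psi(x)$.

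The next two lemmas are standard; compare [7, Sect. 4] and [16].

**Lemma 2.1** *For $x\in K$ the following are equivalent, and they hold at every local solution:*

(i) *$x$ is a weak solution;*

(ii) $\partial h(x)\subset A(x)+\partial g(x)+N_K(x)$;

(iii) *$D(x;y-x)+\Psi'(x;y-x)\ge0$ for all $y\in K$.*

*Proof* For $x^*\in\partial h(x)$, the number $\Psi(x)-L(x,x^*,u^*,v^*)$ is the sum of the Fenchel–Young gaps of $f_x$, $g$ and $\delta_K$ at $x$. Hence (i) and (ii) are equivalent. A vector $x^*$ lies in the right-hand side of (ii) exactly when $D(x;y-x)+g'(x;y-x)\ge\langle x^*,y-x\rangle$ for all $y\in K$. Maximizing over $x^*\in\partial h(x)$ gives the equivalence with (iii). A local solution clearly satisfies (iii). □

Suppose that $h=\max_{j\in J}p_j$, with $J$ finite and $p_j$ affine. Call $j$ *active* at $x$ if $p_j(x)=h(x)$. Let $S_j$ be the solution set of $(GEP)$ with the convex function $g-p_j$ in place of $\Psi$. By the sum rule,

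$$x\in S_j\iff x\text{ minimizes }\langle a,\cdot\rangle+g-p_j\text{ on }K\text{ for some }a\in A(x).\tag{1}$$

**Lemma 2.2** *Each $S_j$ is nonempty. Local and weak solutions coincide, and they are the points $x$ that belong to $S_j$ for every $j$ active at $x$.*

*Proof* Ky Fan's inequality [8] gives a solution for every continuous bifunction on $K\times K$ that is convex in its second variable and zero on the diagonal. Thus $S_j\ne\emptyset$. If $x$ is a weak solution and $j$ is active, then $\nabla p_j\in\partial h(x)$, so $x\in S_j$. Conversely, near $x$ the function $h$ is the maximum of its active pieces. So membership in all the corresponding $S_j$ makes $x$ a local solution. □

An *$r$-cycle* of $A$ is a family $x_u\in K$, $a_u\in A(x_u)$, indexed modulo $r$. Its *sum* is $\sum_u\langle a_u,x_{u+1}-x_u\rangle$.

**Definition 2.2** Let $k\ge2$. The operator $A$ is *$k$-cyclically monotone* if all $r$-cycles with $r\le k$ have nonpositive sum. Such an operator is *strictly $k$-cyclically monotone* if a zero sum forces all $x_u$ to coincide. It is *$k$-cyclically paramonotone* if a zero sum forces $a_u\in A(x_{u+1})$ for all $u$.

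The strict property implies the paramonotone one. For $k=2$ these are the usual strict monotonicity and paramonotonicity [12]. See [1, 2] for cyclic monotonicity of finite order.

## 3 Solvability for all DC functions

In this section we fix $f$ and $K$ and let $\Psi$ vary. No monotonicity is assumed. The failure of $x\in K$ to be a weak solution is measured by

$$\rho_\Psi(x):=\min\{\varepsilon\ge0\mid D(x;y-x)+\Psi'(x;y-x)\ge-\varepsilon\|y-x\|\ \text{ for all }y\in K\}.$$

For a polygonal path $\Gamma$ in $K$ with vertices $x_i$ and edges $e_i=x_{i+1}-x_i$, set

$$I(\Gamma):=\sum_i\int_0^1D(x_i+te_i;e_i)\,dt,\qquad|\Gamma|:=\sum_i\|e_i\|.$$

**Definition 3.1** (*Potential*) A Lipschitz function $\varphi:K\to\mathbb R$ is a *potential* of $f$ if

$$\limsup_{t\downarrow0}\frac{\varphi(x+t(y-x))-\varphi(x)}t\le D(x;y-x)\quad\text{for all }x,y\in K.$$

**Theorem 3.1** (Necessity of a potential) *The following are equivalent:*

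(i) *$f$ has a potential;*

(ii) *a weak solution exists for all convex $g,h$;*

(iii) *a local solution exists for all convex $g$ and polyhedral $h$;*

(iv) *$\inf_K\rho_\Psi=0$ for all polyhedral $g,h$;*

(v) *$I(\Gamma)\ge0$ for every closed polygonal path $\Gamma$ in $K$.*

*Proof* If $\varphi$ is a potential, a minimizer of $\varphi+\Psi$ on $K$ satisfies Lemma 2.1(iii). So (i) implies (ii). Lemmas 2.1 and 2.2 give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

[(iv)$\Rightarrow$(v)]. Suppose that $\Gamma$ is closed, has nonzero edges, and satisfies $I(\Gamma)<0$. The dyadic upper sums of a bounded upper semicontinuous function converge to its integral. After subdividing $\Gamma$ we may therefore assume that

$$\sum_i\mu_i<0,\qquad\text{where }\mu_i:=\max_{x\in[x_i,x_{i+1}]}D(x;e_i).$$

Put $\eta=-\sum_i\mu_i/|\Gamma|>0$. Choose numbers $\beta_i$, indexed cyclically, with $\beta_{i+1}-\beta_i=-\mu_i-\eta\|e_i\|$. Define

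$$g_i(x)=\min_{0\le t\le1}\big\{\beta_i+t(\beta_{i+1}-\beta_i)+(\Lambda+\eta)\|x-x_i-te_i\|_1\big\}.$$

Each $g_i$ is polyhedral. Hence

$$\Psi:=\min_ig_i=\sum_ig_i-\max_j\sum_{i\ne j}g_i$$

is a difference of polyhedral functions.

Fix $x\in K$ and a pair $(i,t)$ attaining $\Psi(x)$. Since $(i,1)$ and $(i+1,0)$ give the same value, we can take $t<1$. Let $y=x_i+te_i\in K$.

If $x\ne y$, keeping $(i,t)$ fixed gives $\Psi'(x;y-x)\le-(\Lambda+\eta)\|y-x\|$. Thus $\rho_\Psi(x)\ge\eta$.

If $x=y$, increasing $t$ gives $\Psi'(x;e_i)\le\beta_{i+1}-\beta_i$, so that $D(x;e_i)+\Psi'(x;e_i)\le-\eta\|e_i\|$. As $x_{i+1}-x=(1-t)e_i$, again $\rho_\Psi(x)\ge\eta$. Therefore (iv) fails.

[(v)$\Rightarrow$(i)]. Fix $x_0\in K$ and let $\varphi(x)$ be the infimum of $I$ over polygonal paths from $x_0$ to $x$. By (v), $\varphi(x)\ge-I([x,x_0])>-\infty$. Moreover

$$\varphi(y)-\varphi(x)\le I([x,y])\le\Lambda\|y-x\|.$$

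So $\varphi$ is Lipschitz. The first inequality and the upper semicontinuity of $D(\cdot\,;d)$ show that it is a potential. □

Let $c(f)$ be the least $\varepsilon\ge0$ such that $I(\Gamma)\ge-\varepsilon|\Gamma|$ for all closed $\Gamma$.

**Corollary 3.1** (Worst residual) *One has*

$$\sup_{\Psi}\ \inf_{x\in K}\rho_\Psi(x)=c(f).$$

*If $f(x,y)=\langle F(x),y-x\rangle$ and $\operatorname{int}K\ne\emptyset$, then*

$$c(f)=\min_{\varphi\text{ Lipschitz}}\|F-\nabla\varphi\|_{L^\infty(K)}.$$

*In that case weak solutions exist for all $\Psi$ exactly when $F$ is a gradient on $\operatorname{int}K$.*

*Proof* Replacing $f$ by $f(x,y)+\varepsilon\|y-x\|$ replaces $I(\Gamma)$ by $I(\Gamma)+\varepsilon|\Gamma|$ and $\rho_\Psi$ by $\max\{\rho_\Psi-\varepsilon,0\}$. The first formula follows from Theorem 3.1.

For $\varepsilon=c(f)$, a potential of the modified bifunction satisfies $\|F-\nabla\varphi\|\le c(f)$ at its interior points of differentiability, hence almost everywhere. Conversely, let $\|F-\nabla\varphi\|\le\varepsilon$ almost everywhere. Mollification gives $I(\Gamma)\ge-\varepsilon|\Gamma|$ for closed paths in $\operatorname{int}K$, and continuity of $F$ extends this to $K$. The last assertion is the case $c(f)=0$. □

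*Remark 3.1* The construction of $\varphi$ is the classical one from cyclic monotonicity [19, Sect. 24] and weak KAM theory [9]. The substance of Theorem 3.1 is the implication (iv)$\Rightarrow$(v). The hypothesis $f(x,y)\ge\varphi(y)-\varphi(x)$ used in [5] for global solutions is strictly stronger than (i), as $f(x,y)=x(y-x)$ on $[-1,1]$ shows. Necessity of potentials has been proved in a different setting, that of finite cost sharing games, in [10].

## 4 Polyhedral concave terms

In this section the concave term is fixed. We write $h=H\circ T$, where $T:X\to\mathbb R^m$ is linear and $H$ is polyhedral and not affine. The choice $T=\mathrm{Id}$ is allowed.

Write $H=\max_{j\in J}q_j$, where the $q_j$ are distinct affine functions and each *cell* $C_j=\{H=q_j\}$ has nonempty interior. Put $p_j=q_j\circ T$.

**Definition 4.1** (*Graph of $H$*) The graph $G(H)$ has vertex set $J$, and $i\sim j$ if $\dim(C_i\cap C_j)=m-1$. We denote by $\ell(H)$ the length of its longest simple cycle, and put $\ell(H)=2$ if it has no cycle.

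**Lemma 4.1**

(i) *If $z\notin C_j$, then $q_i(z)>q_j(z)$ for some $i\sim j$.*

(ii) *$G(H)$ is connected, and so is the subgraph induced by the indices active at any one point.*

(iii) *If $i\sim j$, there is a point at which exactly $i$ and $j$ are active.*

*Proof* (i) The full-dimensional polyhedron $C_j$ is defined by those inequalities $q_j\ge q_i$ that determine facets, and such a facet lies in $C_i$.

(ii) Let $U$ be $\mathbb R^m$, or an open ball about the given point that meets only active cells. Two cells meeting $U$ can be joined by a generic segment in $U$ that avoids all sets $C_a\cap C_b$ of dimension at most $m-2$. The cells met by this segment form a connected subgraph.

(iii) Suppose that a third function $q_k$ agrees with $q_i$ on the hyperplane spanned by $C_i\cap C_j$. Then one of $q_i,q_j,q_k$ is a strict convex combination of the other two, and its cell has empty interior, a contradiction. So every third index is active only on a lower-dimensional part of $C_i\cap C_j$. □

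**Theorem 4.1** (Existence) *If $A$ is $\ell(H)$-cyclically paramonotone, in particular if it is strictly $\ell(H)$-cyclically monotone, then $(GEP)$ with $\Psi=g-H\circ T$ has a local solution for every convex $g$ and every linear $T$.*

*Proof* Suppose not. By Lemma 2.2, for every $x\in K$ the set

$$B(x):=\{i\text{ active at }x\mid x\notin S_i\}$$

is nonempty. From a pair $(j,x)$ with $x\in S_j$ we pass to another such pair $(j',x')$, with $j'\sim j$, as follows.

- If $j$ is not active at $x$, choose $j'\sim j$ with $p_{j'}(x)>p_j(x)$ and any $x'\in S_{j'}$.
- If $j$ is active at $x$, then $j\notin B(x)$. Let $j'$ follow $j$ on a shortest path from $j$ to $B(x)$ through active indices. If $j'\in B(x)$, choose any $x'\in S_{j'}$. Otherwise $x\in S_{j'}$; take $x'=x$ and call the step *idle*.

Lemma 4.1 makes these choices possible. Start anywhere and stop when an index first repeats. Let $(j_1,x_1),\dots,(j_r,x_r)$ be the pairs from the first occurrence of that index up to, but excluding, the second. Then $2\le r\le\ell(H)$. With indices modulo $r$,

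$$p_{j_{u+1}}(x_u)\ge p_{j_u}(x_u)\quad\text{for all }u.\tag{2}$$

Along consecutive idle steps, $x$ is constant and the distance to $B(x)$ decreases strictly. So the $r$ steps are not all idle. Hence, for some $u$, either (2) is strict or $x_u\notin S_{j_{u+1}}$.

By (1), choose $a_u\in A(x_u)$ such that $x_u$ minimizes $\Phi_u:=\langle a_u,\cdot\rangle+g-p_{j_u}$ on $K$. Then

$$0\le\sum_u[\Phi_u(x_{u-1})-\Phi_u(x_u)]=\sum_u\langle a_u,x_{u-1}-x_u\rangle+\sum_u[p_{j_u}(x_u)-p_{j_{u+1}}(x_u)].$$

Both sums on the right are nonpositive, so both vanish. Thus (2) holds with equality, each $x_{u-1}$ minimizes $\Phi_u$, and $a_u\in A(x_{u-1})$ by paramonotonicity. By (1), $x_{u-1}\in S_{j_u}$ for every $u$. This contradicts the preceding paragraph. □

*Remark 4.1* The walk is an analogue of the improvement paths of [13]. The proof shows that it reaches a local solution before any index repeats, hence after solving at most $|J|$ convex equilibrium problems.

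For the converse we must produce an obstruction along a prescribed cycle of $G(H)$ without creating solutions in other cells. Let $Z$ be the vertex set of a longest cycle, or of an edge if $G(H)$ is a tree. Let $d(j)$ be the graph distance from $j$ to $Z$. Choose $\sigma:J\to J$ that moves $Z$ one step along its cycle and sends each other vertex to a neighbour closer to $Z$. By Lemma 4.1(iii), fix points $z_j\in\mathbb R^m$ at which exactly $j$ and $\sigma(j)$ are active. These objects depend only on $H$.

**Lemma 4.2** *Let $A$ be monotone. Suppose that $w_j\in K$ and $a_j\in A(w_j)$, $j\in J$, satisfy $Tw_j=z_j$ and:*

(C1) $\sum_{i\in Z}\langle a_{\sigma(i)},w_i-w_{\sigma(i)}\rangle\ge0$;

(C2) *for each $i\in Z$, $w_i\ne w_{\sigma(i)}$ and $A$ is strictly monotone on $[w_i,w_{\sigma(i)}]$.*

*Then there are $\lambda>0$ and a polyhedral $g$ such that the problem on $C=\operatorname{conv}\{w_j\}$ with $\Psi=g-\lambda H\circ T$ has no weak solution.*

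*Proof* By (C1) there are numbers $\beta_i$, $i\in Z$, with

$$\beta_{\sigma(i)}-\beta_i\le\langle a_{\sigma(i)},w_i-w_{\sigma(i)}\rangle.\tag{3}$$

Put $\beta_i=0$ for $i\notin Z$. Choose $\delta>0$ such that $\delta|J|<H(z_i)-q_j(z_i)$ whenever $j\notin\{i,\sigma(i)\}$. Set

$$\gamma_i=\lambda\big(H(z_i)+\delta d(i)\big)+\beta_i,$$

and for $w\in C$ let

$$g(w)=\min\Big\{\sum_it_i\gamma_i\ \Big|\ t_i\ge0,\ \sum_it_i=1,\ \sum_it_iw_i=w\Big\}.$$

On $C$ this is a maximum of finitely many affine functions, so it extends to a polyhedral function on $X$. Since $q_j(z_j)=H(z_j)$, we have

$$\begin{aligned}E_{ji}&:=\langle a_j,w_i-w_j\rangle+(\gamma_i-\lambda q_j(z_i))-(\gamma_j-\lambda q_j(z_j))\\&=\lambda\big[H(z_i)-q_j(z_i)+\delta(d(i)-d(j))\big]+\beta_i-\beta_j+\langle a_j,w_i-w_j\rangle.\end{aligned}$$

Clearly $E_{jj}=0$. For $i\ne j$ there are three cases.

- If $\sigma(i)\ne j$, the bracket is positive by the choice of $\delta$.
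- If $\sigma(i)=j$ and $i\notin Z$, the bracket equals $\delta$.
- If $\sigma(i)=j$ and $i\in Z$, the bracket vanishes and $E_{ji}\ge0$ by (3).

Fix $\lambda$ so large that $E_{ji}>0$ in the first two cases.

We claim that $S_j\subset\{w_j\}$, where $S_j$ now refers to the piece $\lambda p_j$ and the set $C$. Let $w\in S_j$, take $a\in A(w)$ as in (1), and let $(t_i)$ attain $g(w)$. Comparing $w$ with $w_j$ in (1) and using $g(w_j)\le\gamma_j$, we obtain

$$\sum_it_iE_{ji}+\langle a-a_j,w-w_j\rangle\le0.$$

All terms are nonnegative, so all vanish. If $j\notin Z$, this gives $w=w_j$. If $j\in Z$, it gives $w\in[w_i,w_j]$, where $i\in Z$ and $\sigma(i)=j$. Then (C2) gives $w=w_j$. This proves the claim.

Now let $w$ be a weak solution and let $j$ be active at $w$. Then $w=w_j$. Consequently $\sigma(j)$ is also active, and $w=w_{\sigma(j)}$. Iterating, we reach some $i\in Z$ with $w_i=w_{\sigma(i)}$, contrary to (C2). □

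To combine an arbitrary $f$ with an arbitrary $H$, we give them separate variables. For a nonempty compact convex $C\subset K\times\mathbb R^m$, a convex $g:X\times\mathbb R^m\to\mathbb R$ and $\lambda>0$, let $(GEP_{C,g,\lambda})$ be the problem on $C$ with

$$\hat f((x,z),(x',z'))=f(x,x'),\qquad\Psi(x,z)=g(x,z)-\lambda H(z).$$

**Theorem 4.2** (The longest cycle is the exact order) *Let $A$ be strictly monotone, and let $H$ be polyhedral and not affine. The following are equivalent:*

(i) *$A$ is strictly $\ell(H)$-cyclically monotone;*

(ii) *every problem $(GEP_{C,g,\lambda})$ has a local solution;*

(iii) *every such problem with $C$ a polytope and $g$ polyhedral has a weak solution.*

*Proof* The diagonal subdifferential of $\hat f$ is $\hat A(x,z)=A(x)\times\{0\}$. Under (i) it is $\ell(H)$-cyclically paramonotone, so Theorem 4.1 gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then $A$ has a cycle of length at most $\ell(H)$, with nonnegative sum, whose points are not all equal. If $x_u=x_{u+1}$, deleting $(x_u,a_u)$ leaves the sum unchanged. So we may assume that consecutive points are distinct. Inserting the midpoint $y$ of $[x_u,x_{u+1}]$, with any $a\in A(y)$, adds $\langle a-a_u,y-x_u\rangle\ge0$ to the sum. So we may also assume that the length is exactly $\ell(H)=|Z|$.

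Index this cycle by $Z$ so that $\sigma$ runs through it backwards. For $j\notin Z$ choose any $x_j\in K$ and $a_j\in A(x_j)$. The points $w_j=(x_j,z_j)$ and the vectors $(a_j,0)$ satisfy (C1) and (C2) for $\hat A$, with $T(x,z)=z$. Lemma 4.2 shows that (iii) fails. □

If only the number of pieces is prescribed, auxiliary variables are unnecessary.

**Theorem 4.3** (Problems with $k$ pieces) *Let $A$ be strictly monotone and $k\ge2$. The following are equivalent:*

(i) *$A$ is strictly $k$-cyclically monotone;*

(ii) *$(GEP)$ has a local solution whenever $g$ is convex and $h$ is a maximum of at most $k$ affine functions;*

(iii) *a weak solution exists for all such $h$ when $g=0$.*

*Proof* Theorem 4.1, or Lemma 2.2 if $h$ is affine, gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

If (i) fails, take as above an $r$-cycle with $r\le k$, nonnegative sum and distinct consecutive points. Choose $\beta_u$ with $\beta_{u+1}-\beta_u\le\langle a_u,x_{u+1}-x_u\rangle$. Let

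$$p_u=\beta_u+\langle a_u,\cdot-x_u\rangle,\qquad h=\max_up_u,\qquad g=0.$$

By (1) and strict monotonicity, $S_u=\{x_u\}$. A weak solution at which $u$ is active must therefore be $x_u$. But $p_{u-1}(x_u)\ge p_u(x_u)$, so $u-1$ is active too. This forces $x_u=x_{u-1}$, a contradiction. □

*Example 4.1* If $m=1$, then $G(H)$ is a path. Hence any paramonotone $A$ tolerates arbitrarily many parallel concave kinks. For $H=\|\cdot\|_\infty$ the graph is that of the cross-polytope, and $\ell(H)=2m$. For $H(z)=\sum_{i=1}^m|z_i-d_i|$ it is that of the cube, which is Hamiltonian when $m\ge2$, and $\ell(H)=2^m$.

## 5 Affine variational inequalities

In this section $f(x,y)=\langle F(x),y-x\rangle$ with $F(x)=Mx+b$. Write $M=P+Q$, with $P$ symmetric and $Q$ skew-symmetric. The half-angle of the numerical range of $M$ is

$$\theta(M):=\sup\{|\arg v^*Mv|\ \mid\ v\in\mathbb C^n,\ v^*Mv\ne0\}\in[0,\pi],\qquad\theta(0):=0.$$

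Here $v^*$ is the conjugate transpose. If $\theta(M)<\pi/2$, then $P\succeq0$ and

$$|v^*Qv|\le\tan\theta(M)\;v^*Pv\quad\text{for all }v\in\mathbb C^n.\tag{4}$$

If $P\succ0$, the supremum is attained and $\theta(M)<\pi/2$. The next lemma is Asplund's criterion [1] (see also [2]), together with the equality case that we need.

**Lemma 5.1** *Let $k\ge2$.*

(i) *If $\theta(M)<\pi/k$, then $F$ is $k$-cyclically paramonotone.*

(ii) *If $P\succ0$ and $\theta(M)\ge\pi/k$, then $F$ is not strictly $k$-cyclically monotone on the unit ball.*

*Proof* Expand an $r$-cycle as $x_u=\sum_{l=0}^{r-1}\omega^{lu}v_l$, with $\omega=e^{2\pi\mathrm i/r}$. Its sum equals

$$r\sum_{l=1}^{r-1}(\omega^{-l}-1)\,v_l^*Mv_l,\qquad\omega^{-l}-1=2\sin(\pi l/r)\,e^{-\mathrm i(\pi/2+\pi l/r)}.$$

(i) For $r\le k$, every nonzero term has negative real part. If the sum vanishes, then $v_l^*Mv_l=0$ for $l\ge1$. By (4), the Hermitian matrices $\tau P\pm\mathrm iQ$ are positive semidefinite for $\tau>\tan\theta(M)$. Both therefore annihilate these $v_l$. Hence $Mv_l=0$, and $F(x_u)$ does not depend on $u$.

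(ii) Here $k\ge3$. Choose a small $v\ne0$ with $\arg v^*Mv=\theta(M)$, conjugating $v$ if necessary. The nonconstant $k$-cycle $x_u=2\operatorname{Re}(\omega^uv)$ has sum $4k|v^*Mv|\sin(\pi/k)\sin(\theta(M)-\pi/k)\ge0$. □

### 5.1 Compact feasible sets

**Theorem 5.1** (Classification of affine operators) *Let $k\ge2$ and let $M$ be any real $n\times n$ matrix. The following are equivalent:*

(i) *$(GEP)$ has a local solution for every nonempty compact convex $K$, every convex $g$, and every $h$ that is a maximum of at most $k$ affine functions;*

(ii) *$M$ is symmetric or $\theta(M)<\pi/k$.*

*Proof* Theorems 3.1 and 4.1 and Lemmas 2.2 and 5.1 give (ii)$\Rightarrow$(i). Conversely, assume that $Q\ne0$ and $\theta(M)\ge\pi/k$.

Suppose first that $P\succeq0$ and $\ker P\subset\ker Q$. Then $M$ vanishes on $\ker P$ and leaves $V=(\ker P)^\perp$ invariant. Its restriction to $V$ has positive definite symmetric part and the same half-angle. Lemma 5.1(ii) and Theorem 4.3, applied on the unit ball of $V$, show that (i) fails.

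Otherwise there is a unit vector $v$ with $Qv\ne0$ such that $\langle Pv,v\rangle<0$ or $Pv=0$. Put $\kappa=\|Qv\|$. Let $(\xi_1,\xi_2)$ be coordinates in the plane $V$ with orthonormal basis $v$, $Qv/\kappa$, and let $P_V$ be the compression of $P$ to $V$. For large $s>0$, the matrix $\operatorname{diag}(0,s)-P_V$ is positive semidefinite. So there is a convex quadratic $g$ for which the projection of $F+\nabla g$ onto $V$ is, on $V$,

$$\tilde F(\xi)=(-\kappa\xi_2,\ \kappa\xi_1+s\xi_2).$$

Let $K$ be the unit disc of $V$ and $h=\kappa|\xi_2|$. The two pieces of $h$ have gradients $(0,\pm\kappa)=\tilde F(\pm1,0)$. If $\xi\in S_\pm$, testing the first-order condition with $(\pm1,0)$ gives $s\xi_2^2\le0$. Thus a weak solution has $\xi_2=0$, and both pieces are active there. Both vectors $(0,\pm\kappa-\kappa\xi_1)$ must then be normal to the disc at $(\xi_1,0)$. This forces $\xi_1=1$ and $\xi_1=-1$, so (i) fails. □

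**Theorem 5.2** (Critical angle of a polyhedral function) *Let $H:\mathbb R^m\to\mathbb R$ be polyhedral and not affine.*

(i) *If $\theta(M)<\pi/\ell(H)$, then $(GEP)$ with $\Psi=g-H\circ T$ has a local solution for every nonempty compact convex $K$, convex $g$ and linear $T$.*

(ii) *For each $\theta\in(\pi/\ell(H),\pi/2)$ there are, on $\mathbb R^2\times\mathbb R^m$, a strongly monotone linear operator $M$ with $\theta(M)=\theta$, a polytope $K$ and a polyhedral $g$ such that the problem with $\Psi(x,z)=g(x,z)-H(z)$ has no weak solution.*

*Proof* Part (i) follows from Lemma 5.1 and Theorem 4.1.

For (ii), write $\ell=\ell(H)$ and let $R_\theta$ be the rotation of $\mathbb R^2$ by $\theta$. The regular $\ell$-gon on the unit circle, traversed counterclockwise, is a cycle of $R_\theta$ with sum

$$2\ell\sin(\pi/\ell)\sin(\theta-\pi/\ell)>0.$$

Index its vertices $x_j$ by $Z$ so that $\sigma$ runs through them backwards. Put $x_j=0$ for $j\notin Z$, and let $w_j=(x_j,z_j)$.

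For $\varepsilon>0$, the operator $M_\varepsilon=\operatorname{diag}(R_\theta,\varepsilon\,\mathrm{Id})$ is strongly monotone and has half-angle $\theta$. It satisfies (C2), and also (C1) when $\varepsilon$ is small. Apply Lemma 4.2, and then divide $M_\varepsilon$ and $g$ by $\lambda$. □

*Remark 5.1* Consider $h=\|\cdot\|_1$ on $\mathbb R^n$, with $n\ge4$. Local solutions always exist if $\theta(M)<\pi/2^n$. They can fail to exist at every half-angle in $(\pi/2^{n-2},\pi/2)$: apply (ii) with $m=n-2$ and add $|x_1|+|x_2|$ to both $g$ and $h$.

### 5.2 Unconstrained problems

For a sum of $m$ absolute values, Theorem 5.2 gives the critical angle $\pi/2^m$. We now show that the exponential disappears when $K=X$ and $g$ is quadratic. We use sign flips and a quadratic energy, as for Hopfield networks [11]. The asymmetry is controlled by Pick's inequality [18]: *the eigenvalues of a real skew-symmetric $m\times m$ matrix with entries in $[-1,1]$ have modulus at most $\cot(\pi/(2m))$.*

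**Theorem 5.3** *Let $K=X$ and $P\succ0$. Let $g$ be convex quadratic and $h(x)=\sum_{i=1}^m|\langle c_i,x\rangle-d_i|$. If $\theta(M)<\pi/(2m)$, then $(GEP)$ has a local solution. For $m\ge2$ and every $\theta\in[\pi/(2m),\pi/2)$, there is a problem of this form with $n=2$, $g=0$ and $\theta(M)=\theta$ that has no weak solution.*

*Proof* We may assume that all $c_i\ne0$. Adding $\nabla g$ to $F$ does not increase the half-angle. By convexity of $g$, a local solution for $(F+\nabla g,-h)$ is one for $(F,g-h)$. So assume that $g=0$.

Let $C$ have columns $c_i$, and for $s\in\{-1,1\}^m$ put $x_s=M^{-1}(Cs-b)$. Then

$$\langle c_i,x_s\rangle-d_i=(Ws-e)_i,\qquad W:=C^{\mathsf T}M^{-1}C,$$

for a fixed vector $e$. If $s_i(Ws-e)_i>0$ for all $i$, then $h$ is affine near $x_s$ with gradient $F(x_s)$, and $x_s$ is a local solution.

Suppose that no $s$ has this property. By repeatedly flipping a coordinate with $s_i(Ws-e)_i\le0$, we obtain a nontrivial closed walk $(s^t)$ on the cube. Its increments $\Delta^t=s^{t+1}-s^t$ sum to zero, so

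$$\sum_t\langle\Delta^t,Ws^t\rangle=\sum_t\langle\Delta^t,Ws^t-e\rangle\ge0.\tag{5}$$

Write $W=P'+Q'$, with $P'$ symmetric and $Q'$ skew-symmetric. For $y=M^{-1}Cv$ we have $v^*Wv=\overline{y^*My}$. Hence $P',Q'$ satisfy (4), and $P'_{ii}>0$.

Let $\nu_i$ be the number of flips of coordinate $i$, and let $N=\operatorname{diag}(\sqrt{\nu_i})$. Telescoping $\langle s^t,P's^t\rangle$ gives

$$\sum_t\langle\Delta^t,P's^t\rangle=-\tfrac12\sum_t\langle\Delta^t,P'\Delta^t\rangle=-2\operatorname{tr}(NP'N)<0.\tag{6}$$

For $i\ne j$ put $\alpha_{ij}=\sum_t\Delta_i^ts_j^t$. Only one coordinate changes at each step, so telescoping $s_i^ts_j^t$ gives $\alpha_{ij}=-\alpha_{ji}$. Therefore

$$|\alpha_{ij}|\le2\min(\nu_i,\nu_j)\le2\sqrt{\nu_i\nu_j}.$$

Thus $\alpha_{ij}=2\sqrt{\nu_i\nu_j}\,\Omega_{ij}$ for a skew-symmetric $\Omega$ with entries in $[-1,1]$. Let $(v_l)$ be an orthonormal eigenbasis of the Hermitian matrix $\mathrm i\Omega$. Pick's inequality and (4) yield

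$$\begin{aligned}\sum_t\langle\Delta^t,Q's^t\rangle&=2\operatorname{tr}\big((\mathrm iNQ'N)(\mathrm i\Omega)\big)\\&\le2\cot\frac\pi{2m}\sum_l|v_l^*NQ'Nv_l|\\&\le2\cot\frac\pi{2m}\,\tan\theta(M)\operatorname{tr}(NP'N).\end{aligned}$$

Since $\cot(\pi/(2m))\tan\theta(M)<1$, this estimate and (6) contradict (5).

For the second assertion take $F=R_\theta$, $d_i=0$ and $c_i=(\cos(\pi i/m),\sin(\pi i/m))$. Then $h$ is the support function of a regular $2m$-gon centred at the origin. Lemma 2.1 does not use compactness, so a weak solution satisfies $\partial h(x)=\{R_\theta x\}$. Hence $R_\theta x$ is a vertex of the polygon and $x$ is interior to its normal cone. The angle between $x$ and $R_\theta x$ is then less than $\pi/(2m)$, whereas it equals $\theta$. □
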